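# The exact sample size for consistent variable selection in high-dimensional canonical discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sample size needed to identify the non-redundant variables in canonical discriminant analysis. There is a fixed number of normal populations, and their common covariance matrix is unknown and arbitrary. At most $s$ of the $p$ variables are non-redundant, and deleting any one of these changes the population Wilks' lambda by at least a fixed factor. As $s\to\infty$, with no restriction on $p\ge s$, the minimax probability of a wrong selection drops from one to zero at
$$
n_*=s\left\{1+\frac{2\log(p/s)}{\log s}\right\}.
$$
The method that attains this threshold uses $s$ and is not computationally efficient. Exhaustive search with a generalized information criterion needs more observations by a factor of order at least $\log s$, whatever its penalty constant. The same threshold holds for Gaussian graphical models of maximum degree $s-1$ whose non-zero partial correlations are bounded away from zero. We also give evidence, in the form of a low-degree bound for a related testing problem, that fast methods cannot improve on the requirement $n>p$ of the kick-one-out method when $s$ is much larger than $\sqrt{n\log n}$.

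## 1 Introduction

Consider $q+1$ populations $N_p(\mu^{(i)},\Sigma)$ with a common positive definite covariance matrix. We observe $n_i\ge1$ vectors from the $i$-th population. Put $n=\sum_i n_i$ and
$$
\bar\mu=\frac1n\sum_{i=1}^{q+1}n_i\mu^{(i)},\qquad \Omega=\frac1n\sum_{i=1}^{q+1}n_i(\mu^{(i)}-\bar\mu)(\mu^{(i)}-\bar\mu)'.
$$
Canonical discriminant analysis (CDA) describes the group differences through the eigenvectors of $\Sigma^{-1}\Omega$ with non-zero eigenvalues. The true model $j_*\subset\omega=\{1,\dots,p\}$ is the union of their supports. The other variables are redundant.

Oda, Suzuki, Yanagihara and Fujikoshi (2019) studied the kick-one-out (KOO) method, which compares the full model with each model $\ell=\omega\setminus\{k\}$ by a generalized information criterion (GIC); see also Nishii *et al.* (1988) and Bai *et al.* (2026). They proved consistency when $p/n\to c<1$ and the size of $j_*$ is fixed. Their main assumption is that deleting one true variable from the full model lowers the Mahalanobis distance by a fixed amount. This assumption allows arbitrarily strong collinearity. They left open the cases where $p>n$ and where $j_*$ grows.

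The aim of this paper is to find how many observations an assumption of this kind requires of any method. For $j\subset\omega$, let $p_j$ be the number of elements of $j$, and let $\Lambda_j=|\Sigma_{jj}|/|\Sigma_{jj}+\Omega_{jj}|$ be the population Wilks' lambda. We assume only that
$$
p_{j_*}\le s,\qquad \rho_k^2:=1-\frac{\Lambda_\omega}{\Lambda_{\omega\setminus\{k\}}}\ge\kappa^2\quad(k\in j_*). \tag{1}
$$
When the Mahalanobis distance is bounded, as it is in Oda *et al.* (2019), the second condition is equivalent to theirs (section 2). Our asymptotic framework is
$$
s\to\infty,\qquad p\ge s,\qquad q\ge1\text{ and }\kappa\in(0,1)\text{ fixed}. \tag{2}
$$
We prove that the threshold for uniformly consistent selection is
$$
n_*=s\left\{1+\frac{2\log(p/s)}{\log s}\right\}. \tag{3}
$$
It depends on neither $q$ nor $\kappa$. For example, when $p/n$ stays bounded, $1.01s$ observations suffice asymptotically and $0.99s$ do not.

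Earlier results for $p>n$ impose conditions on $\Sigma$ or use more observations. Kolar and Liu (2015) and Gaynanova and Kolar (2015) proved consistency of penalized discriminant methods under irrepresentability and eigenvalue conditions, with $n$ at least of order $s\log(p-s)$. Gao and Aragam (2025) obtained rates for best subset regression under an eigenvalue condition. For regression with independent covariates and binary coefficients, a threshold of the same form as the second term of (3) is known (Reeves *et al.*, 2019).

The closest results without conditions on $\Sigma$ concern Gaussian graphical models of degree $d$. For a fixed lower bound on the non-zero partial correlations, Wang *et al.* (2010) showed that about $2\log\binom pd/\log d$ observations are necessary, and Misra *et al.* (2020) showed that $O(d\log p)$ are sufficient. Kelner *et al.* (2020) noted that it was unknown which of the general bounds in those papers is loose. Theorem 3.2 gives the answer, including the constant, when the bound on the partial correlations is fixed and $d\to\infty$.

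The difficulty is that $n_*$ is of order $s\log p/\log s$. At this sample size, the sample covariance matrices of $s$ variables are not uniformly accurate (compare Verzelen, 2012). The union of two candidate models may also have more than $n$ variables, and there are too few observations to fit a model on a second, independent sample. We therefore reduce the candidates to a short list, and then show that the same data can be used again to choose from it.

Section 2 gives notation and basic facts. Section 3 presents the method and the main theorems. Section 4 compares the threshold with the sample sizes needed by the GIC and by fast methods, and section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal P(s,\kappa)$ be the set of parameters $(\mu^{(1)},\dots,\mu^{(q+1)},\Sigma)$ satisfying (1). We do not require $\Omega$ to have rank $q$. We write $\sigma^{kl}$ for the elements of $\Sigma^{-1}$, and $A\preceq B$ if $B-A$ is positive semi-definite. From (3),
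$$
s\log(p/s)=\tfrac12(n_*-s)\log s,\qquad s\log p\le n_*\log s\le2s\log p. \tag{4}
$$

Orthonormal contrasts within and between groups give independent matrices $U$ and $Z$. The $n-q-1$ rows of $U$ are independent $N_p(0,\Sigma)$ vectors, and $Z\sim N_{q\times p}(\sqrt nM,\Sigma\otimes I_q)$ with $M'M=\Omega$. The within-groups and total matrices are $W=U'U$ and $T=W+Z'Z$. Let $M_j$ consist of the columns of $M$ indexed by $j$, and put
$$
\Delta_j=M_j\Sigma_{jj}^{-1}M_j',\qquad L_j^*=\log|I_q+\Delta_j|=-\log\Lambda_j,\qquad
L_j=\log\frac{|T_{jj}|}{|W_{jj}|}+q\log\Big(1-\frac{p_j}n\Big),
$$
with $L_\emptyset=L^*_\emptyset=0$. Also let $\delta=\operatorname{tr}\Delta_\omega$ and $\delta_\ell=\operatorname{tr}\Delta_\ell$. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *For every parameter in $\mathcal P(s,\kappa)$ the following hold.*

(i) *If $j\supset j_*$, then $L_j^*=L_\omega^*$. Otherwise $L_j^*\le L_\omega^*-\kappa^2$.*

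(ii) *There are vectors $v^{(1)},\dots,v^{(q)}$ that vanish outside $j_*$ and satisfy*
$$
v^{(a)\prime}\Sigma v^{(a)}\le1\quad(a=1,\dots,q),\qquad \sum_{a=1}^q(v_k^{(a)})^2\ge\kappa^2\sigma^{kk}\quad(k\in j_*). \tag{5}
$$

(iii) *For $\ell=\omega\setminus\{k\}$, we have $(\delta-\delta_\ell)/(1+\delta)\le\rho_k^2\le\delta-\delta_\ell$.*

Assumption A2 of Oda *et al.* (2019) is that $\delta-\delta_\ell>c_2$ for $k\in j_*$. By (iii), it is equivalent to the second condition in (1), up to the values of the constants, when $\delta$ is bounded. We do not need their other assumption, a lower bound on the eigenvalues of $\Sigma$.

**Lemma 2.2.** *Let $\varepsilon\in(0,1)$. There are $C,c>0$, depending only on $q$ and $\varepsilon$, such that for all large $n$, all parameters, all $j$ with $p_j\le(1-\varepsilon)n$ and all $u\in(0,1]$,*
$$
P(|L_j-L_j^*|>u)\le C\exp(-cnu^2).
$$

Thus $L_j$ can identify $j_*$ within a fixed family of $e^{o(n)}$ candidates. The family of all models of size at most $s$ is too large for this when $n$ is close to $n_*$.

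## 3 Main Results

### 3.1 The selection method

Fix $\varepsilon\in(0,1)$, and put
$$
\eta=\varepsilon/4,\qquad K=\lceil8/\varepsilon\rceil,\qquad R=\lceil2\log p\rceil,\qquad m=\lceil s^{1-\eta/2}\rceil,\qquad u=1/\log s .
$$
Divide the rows of $U$ into $K$ blocks whose sizes differ by at most one. For each $b=1,\dots,K$, remove block $b$ and apply Steps 1–3 to the remaining rows.

**Step 1.** Set aside $R$ rows, written as column vectors $y_1,\dots,y_R$. Let $S$ be the sample second-moment matrix of the other $N$ rows. Define the compact convex set
$$
\mathcal C=\{\Gamma\succeq O:\ \Gamma_{jj}\preceq s^{1-\eta}S_{jj}\text{ for all }j\text{ with }p_j\le s\}.
$$
Let $\Gamma_0$ be the largest multiple of $I_p$ in $\mathcal C$. It is positive definite almost surely when $N\ge s$.

**Step 2.** Start from $w_1=\dots=w_p=1$. For $t=1,\dots,R$, let $\Gamma_t$ be a measurably chosen minimizer of
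$$
\sum_{k=1}^pw_k\log(\Gamma^{-1})_{kk}\quad\text{over }\Gamma\in\tfrac12(\mathcal C+\Gamma_0),
$$
and then multiply each $w_k$ by $(\Gamma_t^{-1}y_t)_k^2/(\Gamma_t^{-1})_{kk}$. Put $\bar\Gamma=R^{-1}\sum_{t=1}^R\Gamma_t$ and $\bar\Gamma^{-1}=(\gamma^{kl})$.

**Step 3.** Let $h_1,\dots,h_p$ be the columns of the matrix $(\gamma^{kl}/\sqrt{\gamma^{kk}\gamma^{ll}})$. Let $\mathcal V$ be the set of sums of at most $m$ of the vectors $\pm h_1,\dots,\pm h_p$, with repetitions allowed. Let $\mathcal J_b$ consist of those sets
$$
\{k:\ \max_a|g_k^{(a)}|\ge1\},\qquad g^{(1)},\dots,g^{(q)}\in\mathcal V,
$$
that have at most $s$ elements.

**Step 4.** Put $\mathcal J=\bigcap_b\mathcal J_b$. Compute $L_j$ from all the data, and let $\hat j$ be a set of smallest size in
$$
\{j\in\mathcal J:\ L_j\ge\max_{j'\in\mathcal J}L_{j'}-2u\}. \tag{6}
$$
If $\mathcal J$ is empty, put $\hat j=\emptyset$.

The method uses $s$ and $\varepsilon$, but not $\kappa$.

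### 3.2 Three lemmas

The following lemmas are proved in Appendix B. In the first two, we assume (2) and $n\ge(1+\varepsilon)n_*$.

**Lemma 3.1.** *With probability tending to one uniformly in $\Sigma$,*
$$
\bar\Gamma_{jj}\preceq9s^{1-\eta}(\log s)\Sigma_{jj}\quad(p_j\le s),\qquad \gamma^{kk}\le10^4\sigma^{kk}\quad(k\in\omega). \tag{7}
$$

The matrix $\bar\Gamma$ need not be close to $\Sigma$. The two one-sided bounds in (7) are all that we use. Step 2 combines the proportional fairness condition of Kelly *et al.* (1998) with multiplicative weights (see Arora *et al.*, 2012). Kelner *et al.* (2024) used a related idea, a data-driven rescaling of the variables, for structured covariance matrices.

**Lemma 3.2.** *The list $\mathcal J_b$ has at most $(2p+1)^{qm}$ members. For large $s$, if (7) holds, then $\mathcal J_b$ contains every set $j_*$ of size at most $s$ for which there are vectors vanishing outside $j_*$ and satisfying (5).*

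The proof is the perceptron argument of Novikoff (1962). The list is short, but it depends on the data, so a union bound does not apply to it. Taking the intersection in Step 4 solves this problem.

**Lemma 3.3.** *Let $Y_0,\dots,Y_K$ be independent. For each $b$, let $\mathcal J_b$ be a family of at most $Q$ subsets of $\omega$ that is determined by $(Y_a)_{a\ne b}$. For each $j$, let $E_j$ be an event determined by $(Y_0,\dots,Y_K)$, with $P(E_j)\le\zeta<1$. Then*
$$
P\Big(E_j\text{ occurs for some }j\in\bigcap_{b=0}^K\mathcal J_b\Big)\le\frac{(K+1)\log(Q+1)}{\log(1/\zeta)}.
$$

Bounding selection bias by mutual information is due to Russo and Zou (2016). Raginsky *et al.* (2016) bounded that information by leave-one-out terms. Lemma 3.3 applies these ideas to an intersection of lists.

### 3.3 The threshold

The proof of the main theorem is given in Appendix C.

**Theorem 3.1.** *Assume (2), and fix $\varepsilon\in(0,1)$. The group sizes $n_i\ge1$ are arbitrary.*

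(i) *If $n\ge(1+\varepsilon)n_*$, then the method (6) satisfies*
$$
\sup_{\mathcal P(s,\kappa)}P(\hat j\ne j_*)\to0 .
$$

(ii) *If $n\le(1-\varepsilon)n_*$, then every selection method $\tilde j$ satisfies*
$$
\sup_{\mathcal P(s,\kappa)}P(\tilde j\ne j_*)\to1 .
$$

The parameters used for (ii) have constant $\delta$, and their gaps $\delta-\delta_\ell$ can be made arbitrarily close to $\delta$. So the theorem also holds for the class defined by $p_{j_*}\le s$, Assumption A2 with constant $c_2$, and $\delta\le c_3$, for any fixed $c_3>c_2>0$.

If $p/n$ is bounded, then so is $(s/n)\log(p/s)$, and hence $n_*/n-s/n\to0$. This gives the following corollary.

**Corollary 3.1.** *Assume (2), $p/n\to c<\infty$ and $s/n\to\theta$. Uniformly consistent selection over $\mathcal P(s,\kappa)$ is possible if $\theta<1$ and impossible if $\theta>1$, whatever the value of $c$.*

The same lemmas apply to covariance selection. Let $\mathcal G(s,\kappa)$ be the set of positive definite $\Sigma$ such that each row of $\Sigma^{-1}$ has at most $s-1$ non-zero off-diagonal elements, and each of these satisfies $|\sigma^{kl}|\ge\kappa\sqrt{\sigma^{kk}\sigma^{ll}}$. The graph of $\Sigma$ joins $k$ and $l$ when $\sigma^{kl}\ne0$. The next result is proved in Appendix D.

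**Theorem 3.2.** *Let $s\to\infty$ and $p\ge s$, and fix $\kappa,\varepsilon\in(0,1)$. Given $n$ independent $N_p(0,\Sigma)$ observations, the minimax probability over $\mathcal G(s,\kappa)$ of selecting a wrong graph tends to $0$ if $n\ge(1+\varepsilon)n_*$, and to $1$ if $n\le(1-\varepsilon)n_*$.*

## 4 Comparison with other methods

Up to a term that does not depend on $j$, the GIC is
$$
\mathrm{GIC}(j)=-n\log\frac{|T_{jj}|}{|W_{jj}|}+\alpha qp_j .
$$
The results of this section are proved in Appendix E. The first shows that exhaustive search does not reach the threshold.

**Proposition 4.1.** *Assume (2), $n\ge(1+\varepsilon)n_*$ for a fixed $\varepsilon>0$, and $n=o(n_*\log s)$. For every non-random sequence $\alpha>0$, the minimizer of $\mathrm{GIC}(j)$ over $p_j\le s$ has worst-case error probability over $\mathcal P(s,\kappa)$ tending to one.*

The KOO method selects $k$ when $\mathrm{GIC}(\omega\setminus\{k\})>\mathrm{GIC}(\omega)$. It is fast, but it is defined only when $n>p+q$. The next result indicates that this is the price of speed when $s$ is large.

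**Proposition 4.2.** *Assume (2) and $n\to\infty$.*

(i) *If $\limsup p/n<1$, then the KOO method with the penalty $\alpha=(n/q)\log(1+n^{-1/2}\log n)$ of Oda et al. (2019) is uniformly consistent over $\mathcal P(s,\kappa)$.*

(ii) *Suppose that $\liminf p/n>1$ and $1\le D=o(\min(s,n)^2/n)$. Let $P_0$ be the law of the data when all means are zero and $\Sigma=I_p$, so that $j_*=\emptyset$. There is a mixture $P_1$ of laws in $\mathcal P(s,\kappa)$, all with $j_*\ne\emptyset$ and with constant $\delta$, such that*
$$
|E_{P_1}f-E_{P_0}f|\le C\{\operatorname{Var}_{P_0}f\}^{1/2}
$$
*for all large $n$ and every polynomial $f$ of degree at most $D$ in the data. The constant $C$ does not depend on $n$.*

Any consistent selection method distinguishes $P_0$ from $P_1$. By (ii), no polynomial of degree $D$ separates their means by a diverging number of standard deviations. When $D/\log n\to\infty$, such a bound is a standard form of evidence that a problem is computationally hard (Kunisky *et al.*, 2022). It is not a proof that covers all algorithms.

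The mixture has a negative spike in its covariance matrix, and the calculation follows Bandeira *et al.* (2020). Kelner *et al.* (2024) and Buhai *et al.* (2024) used such spikes for sparse regression. What is added here is that the mixture satisfies (1), so that the bound meets the range of the KOO method at $p/n=1$.

## 5 Conclusions

Under the kick-one-out condition (1), and with no condition on the covariance matrix, consistent variable selection in CDA has the sharp threshold (3). When $p/n\to c$ and $s/n\to\theta$, there are three regions.

| Region | Status |
|---|---|
| $c<1$ | The KOO method is consistent. |
| $c>1$, $\theta<1$ | The method (6) is consistent. There is low-degree evidence against fast methods if $s/\sqrt{n\log n}\to\infty$. |
| $\theta>1$ | No method is uniformly consistent. |

The method (6) involves all subsets of size $s$, and its guarantee is asymptotic. It shows what the data determine and is not proposed for practical use. We have kept $q$ and $\kappa$ fixed. We also do not know whether fast consistent methods exist for $c>1$ when $s$ grows faster than $\log n$ but more slowly than $\sqrt n$.

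## Appendix

Constants $C,c>0$ and implied constants may depend on $q$, $\kappa$ and $\varepsilon$ only.

### A Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** The set $j_*$ indexes the non-zero rows of $\Sigma^{-1}M'$. For $a\in\mathbb R^q$,
$$
a'\Delta_ja=\max\{2a'Mv-v'\Sigma v:\ v\text{ vanishes outside }j\}.
$$
For $j=\omega$, the maximum is attained at $v=\Sigma^{-1}M'a$. Hence $\Delta_j$ increases with $j$, and $\Delta_j=\Delta_\omega$ if $j\supset j_*$.

Let $\ell=\omega\setminus\{k\}$, and let $e_k$ be the $k$-th coordinate vector. The formula for a partitioned inverse gives $\Delta_\omega-\Delta_\ell=d_kd_k'$, where $d_k=M\Sigma^{-1}e_k/\sqrt{\sigma^{kk}}$. Therefore
$$
\delta-\delta_\ell=\|d_k\|^2,\qquad \rho_k^2=1-\frac{|I_q+\Delta_\ell|}{|I_q+\Delta_\omega|}=d_k'(I_q+\Delta_\omega)^{-1}d_k . \tag{A.1}
$$
This proves (iii). If $k\in j_*\setminus j$, then $L_j^*\le L_\ell^*=L_\omega^*+\log(1-\rho_k^2)\le L_\omega^*-\kappa^2$, which proves (i).

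For (ii), take the columns of $V=\Sigma^{-1}M'(I_q+\Delta_\omega)^{-1/2}$. We have $V'\Sigma V=\Delta_\omega(I_q+\Delta_\omega)^{-1}\preceq I_q$. By (A.1), the $k$-th row of $V$ has squared norm $\rho_k^2\sigma^{kk}$. □

**Proof of Lemma 2.2.** By adjusting the constants, we may assume that $n^{-1/2}\le u\le u_0$ for a small constant $u_0$. Put $r=p_j\ge1$ and $F=I_q+Z_jW_{jj}^{-1}Z_j'$. Then $|F|=|T_{jj}|/|W_{jj}|$.

Fix a unit vector $a\in\mathbb R^q$, and put $\lambda=a'\Delta_ja$. Conditioning on $Z$ and using Muirhead (1982, Theorem 3.2.12), we have
$$
a'Fa=1+A_1/A_2,\qquad A_1\sim\chi^2(r;n\lambda),\qquad A_2\sim\chi^2(n-q-r).
$$
Write $A_1=n\lambda+2\sqrt{n\lambda}\,g+A_0$, where $g\sim N(0,1)$ and $A_0\sim\chi^2(r)$. Normal and chi-squared tail bounds show that, outside an event of probability at most $Ce^{-cnu^2}$,
$$
|A_1-r-n\lambda|\le2un(1+\lambda),\qquad A_2=(n-r)\{1+O(u)\}.
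$$
In that case $(1-r/n)a'Fa=\{1+O(u)\}a'(I_q+\Delta_j)a$.

Let $H=(1-r/n)(I_q+\Delta_j)^{-1/2}F(I_q+\Delta_j)^{-1/2}$. We have shown that $e'He=1+O(u)$ for each fixed unit vector $e$, with the same bound on the exceptional probability. Apply this to the coordinate vectors and their normalized pairwise sums. It follows that $H=I_q+O(u)$, so $L_j-L_j^*=\log|H|=O(u)$. Rescaling $u$ completes the proof. □

### B Proofs of Lemmas 3.1, 3.2 and 3.3

#### B.1 Proof of Lemma 3.1

By (4), $\log p\le n(\log s)/s$, so $R=o(n)$. Since $(1+\varepsilon)(1-1/K)\ge1+3\varepsilon/4$, we have $N\ge(1+\varepsilon/2)n_*$ for large $s$. Thus
$$
(1-\eta)N\ge(1+\varepsilon/8)n_* . \tag{B.1}
$$

*Sparse eigenvalues.* We first show that, with probability tending to one,
$$
s^{-(1-\eta)}\Sigma_{jj}\preceq S_{jj}\preceq9(\log s)\Sigma_{jj}\qquad(p_j\le s). \tag{B.2}
$$
It is enough to consider $p_j=s$. Then $N\Sigma_{jj}^{-1/2}S_{jj}\Sigma_{jj}^{-1/2}=G'G$, where $G$ is an $N\times s$ standard normal matrix. By (4),
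$$
\log\binom ps\le\tfrac12(n_*-s)\log s+s. \tag{B.3}
$$
The operator norm satisfies $P(\|G\|>\sqrt N+\sqrt s+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=2\sqrt{N\log s}$ and put $B=3\sqrt{\log s}$. A union bound shows that $\|G\|\le B\sqrt N$ for all $j$, with probability tending to one. This is the upper bound in (B.2).

Put $\tau=s^{-(1-\eta)/2}$. Take a $(\tau/B)$-net of the unit sphere of $\mathbb R^s$ with at most $(3B/\tau)^s$ points. Suppose that $\|G\|\le B\sqrt N$ and that $\|Gv\|<\tau\sqrt N$ for some unit vector $v$. Then $\|Gv_0\|\le2\tau\sqrt N$ for some $v_0$ in the net. For fixed $v_0$, the chi-squared Chernoff bound shows that this has probability at most $(2\sqrt e\,\tau)^N$. By (B.3), the logarithm of the union bound over $j$ and $v_0$ is at most
$$
\begin{aligned}
&\tfrac12\{(n_*-s)-(1-\eta)(N-s)\}\log s+O(N\log\log s)\\
&\qquad\le\tfrac12\{n_*-(1-\eta)N\}\log s+O(N\log\log s).
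\end{aligned}
$$
By (B.1), this tends to $-\infty$, which proves (B.2).

Now condition on a value of $S$ satisfying (B.2). Then $\Sigma\in\mathcal C$. By convexity $\bar\Gamma\in\mathcal C$, so the first part of (7) holds.

*Diagonal of the inverse.* Define
$$
\xi_{kt}=\frac{(\Gamma_t^{-1}y_t)_k}{\sqrt{(\Gamma_t^{-1})_{kk}}},\qquad V_{kt}=\frac{(\Gamma_t^{-1}\Sigma\Gamma_t^{-1})_{kk}}{(\Gamma_t^{-1})_{kk}} .
$$
Given $y_1,\dots,y_{t-1}$, the variable $\xi_{kt}$ is $N(0,V_{kt})$. The Cauchy–Schwarz inequality gives $\{(\Gamma_t^{-1})_{kk}\}^2\le\sigma^{kk}(\Gamma_t^{-1}\Sigma\Gamma_t^{-1})_{kk}$, that is,
$$
(\Gamma_t^{-1})_{kk}\le\sigma^{kk}V_{kt}. \tag{B.4}
$$

The matrix $\Sigma_1=(\Sigma+\Gamma_0)/2$ is feasible in Step 2. So the derivative of the objective at $\Gamma_t$ in the direction $\Sigma_1-\Gamma_t$ is non-negative. With the weights $w_k$ used in round $t$, this reads
$$
\sum_kw_k\frac{(\Gamma_t^{-1}\Sigma_1\Gamma_t^{-1})_{kk}}{(\Gamma_t^{-1})_{kk}}\le\sum_kw_k .
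$$
Since $\Sigma\preceq2\Sigma_1$, we get $\sum_kw_kV_{kt}\le2\sum_kw_k$. The expected total weight therefore at most doubles in each round, and
$$
E\sum_k\prod_{t=1}^R\xi_{kt}^2\le p2^R .
$$

For each fixed $k$, the variables $g_{kt}=\xi_{kt}/\sqrt{V_{kt}}$, $t=1,\dots,R$, are independent $N(0,1)$. Also $E|g_{kt}|^{-1/2}<2$, so
$$
E\sum_k\prod_{t=1}^R|g_{kt}|^{-1/2}\le p2^R .
$$
By Markov's inequality, both sums are at most $(2e)^R$, except with probability at most $2pe^{-R}\le2/p$. In that case $(\prod_tV_{kt})^{1/R}\le(2e)^5<10^4$ for every $k$.

Finally, $1/(\Gamma^{-1})_{kk}=\min\{v'\Gamma v:v_k=1\}$ is concave in $\Gamma$. The inequality of arithmetic and geometric means and (B.4) give
$$
\frac1{\gamma^{kk}}\ge\frac1R\sum_t\frac1{(\Gamma_t^{-1})_{kk}}\ge\Big\{\prod_t(\Gamma_t^{-1})_{kk}\Big\}^{-1/R}\ge\frac1{10^4\sigma^{kk}}. \qquad\square
$$

#### B.2 Proof of Lemma 3.2

The set $\mathcal V$ has at most $(2p+1)^m$ members, which gives the bound on the size of the list.

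Use the inner product $\langle v,v'\rangle=\sum_{k,l}v_k\bar\Gamma_{kl}v'_l$. The vectors $f_k=\bar\Gamma^{-1}e_k/\sqrt{\gamma^{kk}}$ have norm one. They satisfy $\langle f_k,v\rangle=v_k/\sqrt{\gamma^{kk}}$, and $\langle f_k,f_l\rangle$ is the $k$-th element of $h_l$. Put $z=\kappa/(200\sqrt q)$. By (5) and (7),
$$
\langle v^{(a)},v^{(a)}\rangle\le9s^{1-\eta}\log s,\qquad \max_a|\langle f_k,v^{(a)}\rangle|\ \begin{cases}\ge2z,&k\in j_*,\\=0,&k\notin j_*.\end{cases} \tag{B.5}
$$

Start from the residual $x=v^{(a)}$. While some $k$ has $|\langle f_k,x\rangle|\ge z$, subtract $z\operatorname{sign}(\langle f_k,x\rangle)f_k$ from $x$. Each step lowers $\langle x,x\rangle$ by at least $z^2$. The process therefore stops after at most $9z^{-2}s^{1-\eta}\log s$ steps, which is less than $m$ for large $s$.

Let $g^{(a)}\in\mathcal V$ be the corresponding signed sum of the vectors $h_k$. When the process stops,
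$$
|\langle f_k,v^{(a)}\rangle-zg_k^{(a)}|<z\qquad(k\in\omega).
$$
By (B.5), $\max_a|g_k^{(a)}|$ is greater than $1$ for $k\in j_*$ and less than $1$ otherwise. Hence $j_*\in\mathcal J_b$. □

#### B.3 Proof of Lemma 3.3

Order the subsets of $\omega$. Let $J$ be the first $j\in\bigcap_b\mathcal J_b$ for which $E_j$ occurs, and let $J=\dagger$ if there is none. Write $Y_{-b}=(Y_a)_{a\ne b}$ and $Y_{<b}=(Y_a)_{a<b}$. Given $Y_{-b}$, the variable $J$ takes at most $Q+1$ values. By independence, the mutual informations satisfy
$$
I(J;Y_b\mid Y_{<b})=I(J,Y_{<b};Y_b)\le I(J,Y_{-b};Y_b)=I(J;Y_b\mid Y_{-b})\le\log(Q+1).
$$
Since $J$ is a function of $Y_0,\dots,Y_K$, the chain rule shows that its entropy is at most $(K+1)\log(Q+1)$.

On the other hand, $P(J=j)\le\zeta$ for every $j\ne\dagger$. So the entropy is at least $P(J\ne\dagger)\log(1/\zeta)$. □

### C Proof of Theorem 3.1

#### C.1 Sufficiency

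The number $K$ is fixed. By Lemmas 2.1(ii), 3.1 and 3.2, $j_*\in\mathcal J$ with probability tending to one, uniformly over $\mathcal P(s,\kappa)$.

Apply Lemma 3.3 with $Y_0=Z$, with $Y_1,\dots,Y_K$ the blocks of $U$, and with $\mathcal J_0=\mathcal J_1$. Take $E_j=\{|L_j-L_j^*|>u\}$ if $p_j\le s$, and $E_j=\emptyset$ otherwise. Since $s\le n/(1+\varepsilon)$, Lemma 2.2 allows $\log(1/\zeta)\ge cn/\log^2s$. By (4),
$$
\log(Q+1)=O(m\log p)=O(ns^{-\eta/2}\log s).
$$
Hence, except with probability $O(s^{-\eta/2}\log^3s)$, we have $|L_j-L_j^*|\le u$ for all $j\in\mathcal J$.

Suppose that both events hold. By Lemma 2.1(i), $j_*$ belongs to the family (6). Every member $j$ of that family has $L_j^*\ge L_\omega^*-4u$, so it contains $j_*$ once $4u<\kappa^2$. The smallest member is therefore $j_*$. □

#### C.2 Necessity

Choose $y\in\mathbb R^n$ that is constant within groups and satisfies $1_n'y=0$ and $y'y=n$. Let the mean of the data matrix be $y\mu'$. Then $\Omega=\mu\mu'$. An orthogonal transformation taking $y$ to $1_n$ turns the data into $n$ independent $N_p(\mu,\Sigma)$ rows. We work with the transformed matrix and denote its columns by $X_1,\dots,X_p$.

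For $a>0$ and $\beta=(\beta_2,\dots,\beta_p)'$, consider the model
$$
x_1=a+\sum_{k\ge2}\beta_kx_k+e,\qquad e,x_2,\dots,x_p\text{ independent }N(0,1). \tag{C.1}
$$
Put $v=(1,-\beta')'$. Then $\mu=ae_1$, $\Sigma^{-1}=\operatorname{diag}(0,1,\dots,1)+vv'$ and $\Sigma^{-1}\mu=av$. Thus $\delta=a^2$ and $j_*=\{1\}\cup\{k:\beta_k\ne0\}$. By (A.1),
$$
\rho_1^2=\frac{a^2}{1+a^2},\qquad \rho_k^2=\frac{a^2}{1+a^2}\cdot\frac{\beta_k^2}{1+\beta_k^2}\quad(k\ge2).
$$
Fix constants $a$ and $t$ such that $\rho_k\ge\kappa$ for all $k\in j_*$ whenever every non-zero $|\beta_k|$ is at least $t$.

We give priors under which the probability of correct selection tends to zero for every method. By passing to subsequences, it suffices to treat two cases.

*Case 1: $n\le(1-\varepsilon/2)s$.* Put $r=\lceil(1-\varepsilon/4)s\rceil$ and $A=\{2,\dots,r+1\}$. Choose $k$ uniformly from $\{r+2,\dots,p\}$, a set whose size tends to infinity. Let the elements of $\beta$ on $A\cup\{k\}$ be independent $N(0,s^4)$, and let the others be zero. With probability $1-O(1/s)$, the parameter belongs to $\mathcal P(s,\kappa)$.

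Put $\Psi=I_n+s^4X_AX_A'$. Given $k$ and $X_2,\dots,X_p$, we have $X_1\sim N_n(a1_n,\Psi+s^4X_kX_k')$. The Kullback–Leibler divergence of this law from $N_n(a1_n,\Psi)$ is at most
$$
\tfrac12s^4X_k'\Psi^{-1}X_k\le\tfrac12X_k'(X_AX_A')^{-1}X_k .
$$
The right side has expectation $n/\{2(r-n-1)\}=O(1)$. So the mutual information between $k$ and the data is bounded. By Fano's inequality, the probability of identifying $k$ tends to zero.

*Case 2: $(1-\varepsilon/2)s<n\le(1-\varepsilon)n_*$.* Here $s\le(1-\varepsilon/2)n_*$. By (4), $s\log(p/s)\ge(\varepsilon/4)n\log s$, so
$$
n=o\{s\log(p/s)\}. \tag{C.2}
$$
Choose $J$ uniformly among the subsets of $\{2,\dots,p\}$ of size $s-1$. Let the elements of $\beta$ on $J$ be independent and uniform on $[t,t+1]$, and let the others be zero. Put $r=\min(n,s-1)$, and let $A$ consist of the first $r$ elements of $J$.

Let $f_J$ be the density of $X_1$ given $J$ and $X_2,\dots,X_p$. The vector $X_A\beta_A$ is uniform on an $r$-dimensional parallelepiped of volume $|X_A'X_A|^{1/2}$. The component of the noise orthogonal to the columns of $X_A$ has density at most one. Adding the remaining independent terms cannot increase the supremum of the density. Therefore
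$$
f_J\le|X_A'X_A|^{-1/2}.
$$

The determinant $|X_A'X_A|$ is a product of independent $\chi^2(i)$ variables, $i=n-r+1,\dots,n$. Its logarithm has mean at least $\log r!-Cr$ and variance at most $Cr$. Since $r\ge s/2$, we have $\log|X_A'X_A|\ge r\log s-Cn$ with probability tending to one.

Let $f_0$ be the density of $N_n(a1_n,sI_n)$. Given $\beta$, $\|X_1-a1_n\|^2$ is $1+\|\beta\|^2$ times a $\chi^2(n)$ variable. Hence $\log f_0(X_1)\ge-\frac n2\log s-Cn$ with probability tending to one.

For large $s$, we have $n-r\le(1-\varepsilon)(n_*-s)$. By (4) and (C.2), with probability tending to one,
$$
\log\frac{f_J(X_1)}{f_0(X_1)}\le\frac{n-r}2\log s+Cn\le(1-\varepsilon/2)s\log(p/s). \tag{C.3}
$$

Given $X_2,\dots,X_p$, the probabilities under $f_0$ that a method returns $\{1\}\cup J$ have sum at most one over $J$. Changing measure on the event (C.3), we find that the probability of correct selection is at most
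$$
o(1)+\frac{(p/s)^{(1-\varepsilon/2)s}}{\binom{p-1}{s-1}}\le o(1)+(p/s)^{1-\varepsilon s/2}\to0. \qquad\square
$$

### D Proof of Theorem 3.2

For sufficiency, construct $\mathcal J$ as in section 3.1, with $q=1$ and with the $n$ observations in place of the rows of $U$. Let $j_k$ consist of $k$ and its neighbours. The vector $v=\Sigma^{-1}e_k/\sqrt{\sigma^{kk}}$ vanishes outside $j_k$. It satisfies $v'\Sigma v=1$ and $v_l^2\ge\kappa^2\sigma^{ll}$ for $l\in j_k$. By Lemmas 3.1 and 3.2, $\mathcal J$ contains all of $j_1,\dots,j_p$ with probability tending to one.

For $k\in j$, let $\sigma^2_{k,j}$ be the conditional variance of $x_k$ given $x_{j\setminus\{k\}}$. Let $\hat\sigma^2_{k,j}$ be the corresponding residual sum of squares divided by $n-p_j+1$. Their ratio is a chi-squared variable divided by its degrees of freedom.

For $p_j\le s$, let $E_j$ be the event that $|\log(\hat\sigma^2_{k,j}/\sigma^2_{k,j})|>u$ for some $k\in j$. Then $P(E_j)\le2se^{-cnu^2}$. As in C.1, Lemma 3.3 (with $Y_0$ constant) shows that, with probability tending to one, no $E_j$ with $j\in\mathcal J$ occurs.

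If $j\supset j_k$, then $\sigma^2_{k,j}=1/\sigma^{kk}$. If $j$ omits a neighbour $l$ of $k$, then
$$
\sigma^2_{k,j}\ge\sigma^2_{k,\omega\setminus\{l\}}=\frac1{\sigma^{kk}-(\sigma^{kl})^2/\sigma^{ll}}\ge\frac1{(1-\kappa^2)\sigma^{kk}} .
$$
For each $k$, apply the rule (6) to the members of $\mathcal J$ that contain $k$, with $-\log\hat\sigma^2_{k,j}$ in place of $L_j$. The argument of C.1 shows that it returns $j_k$ for all $k$ simultaneously.

For necessity, use (C.1) with $a=0$. Its graph is a clique on $\{1\}\cup\{k:\beta_k\ne0\}$. If every non-zero $|\beta_k|$ is at least $t$, then every non-zero partial correlation has absolute value at least $t^2/(1+t^2)$. Choose $t$ so that this is at least $\kappa$. The two cases in C.2 then apply without change. □

### E Proofs of Propositions 4.1 and 4.2

#### E.1 Proof of Proposition 4.1

By (4), $\log p=o(n)$ and $n=o(s\log p)$. We may again pass to subsequences.

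Suppose first that $\alpha q\le(\log p)/4$. Take $\Omega=O$ and $\Sigma=I_p$. The ratios $T_{kk}/W_{kk}$ are independent copies of $1+A_1/A_2$, where $A_1\sim\chi^2(q)$ and $A_2\sim\chi^2(n-q-1)$ are independent. For large $p$, the event $\{A_1\ge\log p,\ A_2\le2n\}$ has probability at least $p^{-2/3}$. On this event, $n\log(1+A_1/A_2)>(\log p)/4$. So, with probability tending to one, some single variable has a smaller GIC than $j_*=\emptyset$.

Suppose next that $\alpha q>(\log p)/4$. Take the model (C.1) with $s-1$ elements of $\beta$ equal to $t$ and the others zero. By Lemma 2.2,
$$
\mathrm{GIC}(j_*)-\mathrm{GIC}(\emptyset)\ge\tfrac14s\log p-O_p(n).
$$
This is positive with probability tending to one. □

#### E.2 Proof of Proposition 4.2

(i) For $\ell=\omega\setminus\{k\}$,
$$
\{\mathrm{GIC}(\ell)-\mathrm{GIC}(\omega)\}/n=L_\omega-L_\ell-\log(1+n^{-1/2}\log n)+O(1/n).
$$
Apply Lemma 2.2 with $u=n^{-1/2}(\log n)/4$ to $\omega$ and to the $p$ sets $\ell$. The total exceptional probability is at most $C(p+1)e^{-c\log^2n}\to0$. Outside the exceptional event, Lemma 2.1(i) shows that, for large $n$, the displayed quantity is positive exactly when $k\in j_*$.

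(ii) Fix $\varepsilon>0$ such that $p_0=\lfloor(1+\varepsilon)n\rfloor\le p$ for large $n$. Put $s_0=\min(s,n)$, $\tau=1/n$ and $\vartheta=1-\tau^2$. Let $b$ have a uniformly chosen support of size $s_0$ in $\{1,\dots,p_0\}$, with independent symmetric values $\pm s_0^{-1/2}$ on that support. In the representation of C.2, which preserves degrees of polynomials, take
$$
\mu=a\tau b,\qquad\Sigma=I_p-\vartheta bb' .
$$
Then $\Sigma^{-1}\mu=(a/\tau)b$ and $\delta=a^2$. By (A.1), $\rho_k^2\ge a^2/\{(1+a^2)(1+1/n)\}$ on the support of $b$. For a large constant $a$, these parameters belong to $\mathcal P(s,\kappa)$ when $n$ is large. Let $P_1$ be the mixture over $b$.

The likelihood ratio of one observation $x$ is a function of $b'x$. Let $\nu_i$ be its coefficients in the orthonormal Hermite basis. Their generating function is $\sum_i\nu_iz^i/\sqrt{i!}=\exp(a\tau z-\vartheta z^2/2)$. Mehler's formula gives
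$$
\Phi(x):=\sum_i\nu_i^2x^i=(1-\vartheta^2x^2)^{-1/2}\exp\Big(\frac{a^2\tau^2x}{1+\vartheta x}\Big).
$$
Write $\Phi(x)^n=\sum_ic_ix^i$, where $c_i\ge0$, and put $\Phi_D(x)=\sum_{i\le D}c_ix^i$. Let $\tilde b$ be an independent copy of $b$. By Hermite orthogonality, the projection of $dP_1/dP_0$ onto polynomials of degree at most $D$ has squared $L^2(P_0)$ norm $E\Phi_D(b'\tilde b)$. By the Cauchy–Schwarz inequality, it suffices to bound this expectation.

Put $x_0=\sqrt{D/n}$, which tends to zero, and define
$$
\psi(x)=\begin{cases}nx^2/2,&0\le x\le x_0,\\ nx_0x-nx_0^2/2,&x>x_0.\end{cases}
$$
For $0\le x\le x_0$, we have $\Phi_D(x)\le e^{a^2}(1-x^2)^{-n/2}$. For $x>x_0$, we have $\Phi_D(x)\le(x/x_0)^D\Phi_D(x_0)$ and $D\log(x/x_0)\le\psi(x)-\psi(x_0)$. Hence, for large $n$,
$$
\Phi_D(x)\le e^{a^2}\exp\{(1+\varepsilon/4)\psi(x)\}\qquad(x\ge0). \tag{E.1}
$$

The overlap of the two supports is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Since $p_0x_0=o(s_0)$, it follows that, uniformly for $0\le\lambda\le p_0x_0$,
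$$
Ee^{\lambda b'\tilde b}\le\exp\Big[\frac{s_0^2}{p_0}\{\cosh(\lambda/s_0)-1\}\Big]=\exp\Big[\{1+o(1)\}\frac{\lambda^2}{2p_0}\Big].
$$
Taking $\lambda=p_0\min(x,x_0)$ in Chernoff's bound gives
$$
P(|b'\tilde b|\ge x)\le2\exp\{-(1+\varepsilon/2)\psi(x)\}.
$$
Together with (E.1), this yields $E\Phi_D(|b'\tilde b|)=O(1)$. □
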